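\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lmat}{\mathbf{L}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal Relative Error Bounds for Multiscale Diffusion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph signal is usually diffused by applying a polynomial of the Laplacian. We determine, up to absolute constants, the smallest error that a polynomial of order $K$ can guarantee relative to the energy of the diffused signal. The formula covers every order and every scale $\tau$, with or without prior information on the signal, and no Krylov method beats it in the worst case. For arbitrary signals we also find the sharp constant. At large scales, for a spectrum in $[0,2]$, the optimal order is about $\tau$, whereas any bound derived from the uniform error needs at least about $2.23\,\tau$.
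\end{abstract}

\begin{IEEEkeywords}
Graph diffusion, Krylov subspaces, matrix exponential, relative error, weighted polynomial approximation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{eat} diffusion is the standard low-pass filter on graphs, and multiscale methods apply it many times to the same signal. Let $\Lmat\in\mathbb{R}^{n\times n}$ be a graph Laplacian, or any positive semi-definite (PSD) matrix, rescaled so that its spectrum lies in $[0,2]$. Diffusion at scale $\tau>0$ maps a signal $x\neq0$ to $e^{-\tau\Lmat}x$.

On large graphs this vector is replaced by $p(\Lmat)x$, where $p$ belongs to the space $\PK$ of real polynomials of degree at most $K$. The cost is $K$ matrix-vector products. The error is measured against either the input or the output energy:
\[
\epsilon_K(x)=\frac{\|e^{-\tau\Lmat}x-p(\Lmat)x\|_2^2}{\|x\|_2^2},
\qquad
\eta_K(x)=\frac{\|e^{-\tau\Lmat}x-p(\Lmat)x\|_2^2}{\|e^{-\tau\Lmat}x\|_2^2}.
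\]
Marcotte \emph{et al.}~\cite{marcotte} proved that, for $K>\tau/2-1$, the truncated Chebyshev series of $h_\tau(\lambda)=e^{-\tau\lambda}$ has uniform error at most
\[
g(K,\tau)=2e^{\frac{(\tau/2)^2}{K+2}-\tau}\frac{(\tau/2)^{K+1}}{K!\,(K+1-\tau/2)}.
\]
They deduced the three bounds
\begin{equation}\label{E:old}
\epsilon_K(x)\le g^2,\qquad \eta_K(x)\le g^2e^{4\tau},\qquad \eta_K(x)\le g^2\kappa(x),
\end{equation}
where the last one concerns combinatorial Laplacians and $\kappa(x)=n\|x\|_2^2/(\sum_ix_i)^2$.

The uniform error has been studied extensively~\cite{druskin,hochbruck,bergamaschi,sachdeva}. Aggarwal and Alman~\cite{aggarwal} determined its optimal value up to a factor $(\tau+K)^{O(1)}$, and found the leading term of the optimal order in most regimes. Inserting their estimate in place of $g$ sharpens~\eqref{E:old}, but the factors $e^{4\tau}$ and $\kappa(x)$ remain. These factors demand the same tiny absolute error on the whole spectrum, even at low frequencies where $h_\tau$ is large.

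The natural setting for $\eta_K$ is instead approximation with varying weights~\cite{totik,safftotik,brs}. When the parameters grow proportionally to $K$, that theory describes which functions can be approximated in terms of the support of an equilibrium measure, and the first-order threshold $K\sim\tau$ can be read from it. To our knowledge, it has not provided the size of the optimal error, nor estimates that are uniform in the parameters.

We prove two results. The first (Theorem~\ref{T:main}) gives the optimal error within absolute constants for all parameters. It replaces each bound in~\eqref{E:old} by one that no Krylov method can improve by more than a constant factor. The second (Theorem~\ref{T:sharp}) gives the worst case of $\eta_K$ with its sharp constant and explicit remainders. The polynomials that achieve these bounds are not Chebyshev truncations, but at a given order they need the same number of matrix-vector products.

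Section~\ref{S:scalar} sets up a weighted scalar problem and constructs interpolation nodes for it (Corollary~\ref{C:nodes}). Section~\ref{S:matrix} links this problem to graphs and proves both theorems. Section~\ref{S:orders} compares the resulting orders with earlier ones and treats several scales at once.

\section{Weighted approximation of the exponential}
\label{S:scalar}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For $\ell\in[0,2\tau]$ define
\begin{equation}\label{E:R}
W(\lambda)=\max\big(e^{-\tau\lambda},e^{-\ell}\big),\qquad
R_K(\tau,\ell)=\min_{p\in\PK}\ \max_{\lambda\in[0,2]}\frac{|h_\tau(\lambda)-p(\lambda)|}{W(\lambda)}.
\end{equation}
Thus $\ell=0$ gives the uniform error and $\ell=2\tau$ the pointwise relative error.

\subsection{The rate of approximation}

Define $\beta\in[0,\pi]$ by $\tau(1-\cos\beta)=\ell$, and for $s>0$ let
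\begin{equation}\label{E:D}
D(s)=\frac{\tau}{\pi}\Big[\beta\cosh s+\sin\beta+2\sinh s\,\arctan\Big(\tanh\frac s2\,\cot\frac\beta2\Big)\Big],
\end{equation}
where the arctangent is $\pi/2$ if $\beta=0$. In particular, $D(s)=\tau\sinh s$ for $\ell=0$ and $D(s)=\tau\cosh s$ for $\ell=2\tau$. The function $D$ increases to infinity from
\[
N_0=\frac\tau\pi(\beta+\sin\beta).
\]
The error will be governed by
\begin{equation}\label{E:Lambda}
N=K+1,\qquad \Lambda=\max_{s\ge0}\int_0^s\big(N-D(t)\big)\dd t.
\end{equation}
Put $m=N-N_0$. If $m\le0$ then $\Lambda=0$. If $m>0$, the maximum is reached at the solution $\alpha$ of $D(\alpha)=N$, and we write $\bar\alpha=\min(\alpha,1)$.

To relate $D$ to the weight, expand
\[
Q(\theta):=-\log W(1-\cos\theta)=\sum_{k\ge0}\gamma_k\cos k\theta,
\qquad \Gamma(w):=\sum_{k\ge0}\gamma_kw^k.
\]
Since $Q'$ has bounded variation, $\gamma_k=O(k^{-2})$. Hence $\Gamma$ is analytic in the unit disc and continuous on its closure, with $\re\Gamma(e^{i\theta})=Q(\theta)$ and $\Gamma(1)=0$.

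\begin{lemma}\label{L:D}
For $s>0$:
\begin{enumerate}
\item[(a)] $\Gamma(e^{-s})+\tau(\cosh s-1)=\int_0^sD$, and $D(s)\ge\tau\sinh s$.
\item[(b)] $(D(s)-N_0)/s$ is increasing, and $D'(s)\le(D(s)-N_0)\coth(s/2)$.
\item[(c)] If $m>0$, then $m\alpha/2\le\Lambda\le m\alpha$ and $m\bar\alpha\asymp\min(\Lambda,N)$. If moreover $\alpha>1$, then $m\ge N/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integration by parts gives $-k\gamma_k=\frac{2\tau}\pi\int_0^\beta\sin\xi\,\sin k\xi\dd\xi$. For $0<|w|<1$ and $z=(w+w^{-1})/2$ we have $\sum_{k\ge1}w^k\sin k\xi=\frac{\sin\xi}{2(z-\cos\xi)}$. Therefore
\begin{equation}\label{E:Gammaprime}
-w\Gamma'(w)=\frac\tau\pi\int_0^\beta\frac{\sin^2\xi}{z-\cos\xi}\dd\xi
=\frac\tau\pi\Big[\beta z+\sin\beta+(1-z^2)\int_0^\beta\frac{\dd\xi}{z-\cos\xi}\Big].
\end{equation}
At $w=e^{-s}$ the last integral equals $\frac{2}{\sinh s}\big(\frac\pi2-\arctan(\tanh\frac s2\cot\frac\beta2)\big)$. So $\frac{\mathrm d}{\mathrm ds}\Gamma(e^{-s})=D(s)-\tau\sinh s$, which is nonnegative by the middle expression in~\eqref{E:Gammaprime}. Integrating from $0$ gives the identity.

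(b) The function $D-N_0$ is a nonnegative combination of $\cosh s-1$ and $\sinh s\,\arctan(\tanh\frac s2\cot\frac\beta2)$. Both remain nondecreasing after division by $s$. The logarithmic derivative of the first is $\coth(s/2)$. Since $t\arctan't\le\arctan t$, that of the second is at most $\coth s+1/\sinh s=\coth(s/2)$.

(c) By (b), $0\le D(s)-N_0\le ms/\alpha$ on $(0,\alpha]$, which gives the bounds on $\Lambda$. If $\alpha\le1$, then $\Lambda\le m\le N$ and $\Lambda\asymp m\bar\alpha$. If $\alpha>1$, then $N_0\le\tau\le N/\sinh1$ by (a). So $N/7\le m\le N$ and $\Lambda\ge N/14$.
\end{proof}

\subsection{Interpolation nodes for the exponential}

In this subsection we assume $m>0$. Let $\lambda_*=\ell/\tau$ and $\varphi(\lambda)=\lambda(2-\lambda)$. Let $\mu$ be the measure on $[0,2]$ with the positive density
\begin{equation}\label{E:rho}
\rho(\lambda)=\frac{m}{\pi\sqrt{\varphi(\lambda)}}
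+\frac{\tau\beta}{\pi^2}\sqrt{\frac{\lambda}{2-\lambda}}
+\frac{\tau}{\pi^2}\arsinh\frac{\sqrt{\varphi(\lambda)\varphi(\lambda_*)}}{|\lambda-\lambda_*|},
\end{equation}
and let $U(t)=\int\log|t-\lambda|\dd\mu(\lambda)$. The next lemma identifies $\mu$ as the equilibrium measure of the problem, in the sense of~\cite{safftotik}.

\begin{lemma}\label{L:mu}
The measure $\mu$ has mass $N$. With $U_0=\gamma_0-N\log2$,
\begin{align}
U(t)&=U_0+\log W(t) &&\text{for } t\in[0,2],\label{E:Uin}\\
U(-\zeta)&=U_0+Ns-\Gamma(e^{-s}) &&\text{for } \zeta=\cosh s-1,\ s>0.\label{E:Uout}
\end{align}
\end{lemma}

\begin{proof}
The square-integrable function $\varrho(\theta)=N+\sum_kk\gamma_k\cos k\theta$ is almost everywhere the radial limit of $N+\re\,w\Gamma'(w)$. By the Sokhotski--Plemelj formula, this limit is obtained by taking $z=\cos\theta$ and a principal value in~\eqref{E:Gammaprime}. For $0<\theta<\pi$, $\theta\ne\beta$,
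\[
\sin\theta\ \mathrm{p.v.}\!\int_0^\beta\frac{\dd\xi}{\cos\theta-\cos\xi}
=\log\frac{|\sin\frac{\theta-\beta}2|}{\sin\frac{\theta+\beta}2}
=-\arsinh\frac{\sin\theta\sin\beta}{|\cos\theta-\cos\beta|}.
\]
With $\lambda=1-\cos\theta$, this shows that $\dd\mu=\varrho(\theta)\dd\theta/\pi$. Hence $\mu$ has mass $N$ and $\int\cos k\theta\dd\mu=k\gamma_k/2$ for $k\ge1$. For $0<|w|\le1$ we have, in $L^2(\mathrm d\theta)$,
\[
\log|z-\cos\theta|=-\log|2w|-2\re\sum_{k\ge1}\frac{w^k}{k}\cos k\theta.
\]
Integrating against $\mu$ gives $U(1-z)=U_0-N\log|w|-\re\Gamma(w)$. Take $|w|=1$, then $w=e^{-s}$.
\end{proof}

We now show that $\rho$ is regular at every length scale, uniformly in the parameters.

\begin{lemma}\label{L:reg}
Let $S\subset[0,2]$ be an interval, and let $d(\lambda)$ be the distance from $\lambda\in S$ to the nearer endpoint of $S$. Almost everywhere on $S$,
\begin{equation}\label{E:reg}
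c\,\frac{\mu(S)}{|S|}\sqrt{\frac{d(\lambda)}{|S|}}\ \le\ \rho(\lambda)\ \le\ C\,\frac{\mu(S)}{|S|}\bigg(\sqrt{\frac{|S|}{d(\lambda)}}+\sqrt{\frac{|S|}{|\lambda-\lambda_*|}}\bigg).
\end{equation}
Consequently, every subinterval $S'\subset S$ satisfies $|S'|/|S|\le C\big(\mu(S')/\mu(S)\big)^{2/3}$.
\end{lemma}

\begin{proof}
It suffices to prove~\eqref{E:reg} for each nonzero term of~\eqref{E:rho}, with some number $A>0$ in place of $\mu(S)/|S|$. Indeed, we may then add the three inequalities, and integration over $S$ shows that the sum of the numbers $A$ is comparable to $\mu(S)/|S|$.

A nonnegative concave function $\psi$ on $S$ satisfies $\psi\ge(d/|S|)\max_S\psi$. Each of the first two terms has the form $\sqrt{\psi_1/\psi_2}$ with $\psi_1,\psi_2$ of this kind, so $A=\sqrt{\max_S\psi_1/\max_S\psi_2}$ works.

Up to its constant factor, the third term is $\arsinh X(\lambda)$, where $X=\sqrt{\varphi(\lambda)\varphi(\lambda_*)}/|\lambda-\lambda_*|$. Put
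\[
r=\max_{\lambda\in S}|\lambda-\lambda_*|,\qquad Y=\frac1r\sqrt{\varphi(\lambda_*)\max_S\varphi},\qquad A=\arsinh Y.
\]
Then $Y\sqrt{d/|S|}\le X\le Yr/|\lambda-\lambda_*|$, and the lower bound follows from the concavity of $\arsinh$. For the upper bound there are three cases.
\begin{itemize}
\item If $r\ge2|S|$, then $X\le2Y$, so $\arsinh X\le2A$.
\item If $r<2|S|$ and $Y\ge1$, then $A\ge\arsinh 1$ and
\[
\arsinh X\le A+\log\frac{r}{|\lambda-\lambda_*|}\le A+\sqrt{\frac{2|S|}{|\lambda-\lambda_*|}}.
\]
\item If $r<2|S|$ and $Y<1$, put $t=\varphi(\lambda_*)/|\lambda-\lambda_*|$. Since $|\varphi'|\le2$, we have $X^2\le t^2+2t$, so $\arsinh X\le\operatorname{arcosh}(1+t)\le\sqrt{2t}$. At the midpoint of $S$ we have $\varphi\ge|S|/2$. Hence $\varphi(\lambda_*)\le8|S|Y^2\le C|S|A^2$, and $\sqrt{2t}\le CA\sqrt{|S|/|\lambda-\lambda_*|}$.
\end{itemize}
For the last claim, integrate the lower bound in~\eqref{E:reg} over $S'$, where $d$ is at least the distance to the endpoints of $S'$.
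\end{proof}

Cut $[0,2]$ into consecutive intervals $S_1,\dots,S_N$ of $\mu$-mass one, and take their barycenters as nodes:
\begin{equation}\label{E:nodes}
\lambda_j=\int_{S_j}\lambda\dd\mu(\lambda),\qquad \omega(t)=\prod_{j=1}^N(t-\lambda_j).
\end{equation}
This way of discretizing a potential is classical~\cite{totik}. Thanks to Lemma~\ref{L:reg}, it costs only a constant here.

\begin{corollary}\label{C:nodes}
We have $|\omega(t)|\le Ce^{U(t)}$ for $t\in[0,2]$, and $|\omega(t)|\ge e^{U(t)}$ for $t<0$.
\end{corollary}

\begin{proof}
Let $e_j=\log|t-\lambda_j|-\int_{S_j}\log|t-\lambda|\dd\mu$, so that $\log|\omega(t)|-U(t)=\sum_je_j$. If $t<0$, then $e_j\ge0$ by Jensen's inequality.

Now let $t\in S_i$. By~\eqref{E:reg}, the $L^{3/2}$ norm of $\rho$ on $S_j$ is at most $C|S_j|^{-1/3}$. H\"older's inequality gives, for every $j$,
\[
e_j\le\int_{S_j}\log\Big(1+\frac{|S_j|}{|t-\lambda|}\Big)\rho(\lambda)\dd\lambda\le C.
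\]
The convex hull $S$ of $S_i\cup S_j$ has mass $|i-j|+1$. By Lemma~\ref{L:reg}, both $|S_i|$ and $|S_j|$ are at most $C|S|(|i-j|+1)^{-2/3}$. So once $|i-j|$ exceeds an absolute constant, $t$ is at distance at least $|S|/3$ from $S_j$. We then expand $\log|t-\lambda|$ to second order about $\lambda_j$. The linear term integrates to zero, which leaves
\[
e_j\le\frac{9|S_j|^2}{2|S|^2}\le C|i-j|^{-4/3}.
\]
Hence $\sum_je_j\le C$.
\end{proof}

\section{Approximation of the diffusion operator}
\label{S:matrix}

\subsection{From the scalar problem to graphs}

The quantity $R_K$ controls the three errors in~\eqref{E:old} from above and from below.

\begin{lemma}\label{L:graph}
Let $\Lmat$ be PSD with spectrum in $[0,2]$, and let $p$ attain the minimum in~\eqref{E:R} for the indicated value of $\ell$. Then
\begin{align}
\epsilon_K(x)&\le R_K(\tau,0)^2,\label{E:B1}\\
\eta_K(x)&\le R_K(\tau,2\tau)^2,\label{E:B2}\\
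\eta_K(x)&\le 2R_K(\tau,\ell)^2,\qquad \ell=\min\big(2\tau,\tfrac12\log\kappa\big),\label{E:B3}
\end{align}
where~\eqref{E:B3} assumes that $\Lmat$ is a combinatorial Laplacian and $\kappa(x)\le\kappa$.

Conversely, in each case there is a connected weighted graph with at most $K+4$ nodes and $\lambda_{\max}=2$, and an admissible signal $x$, with the following property. Every vector of $\operatorname{span}\{x,\Lmat x,\dots,\Lmat^Kx\}$ has error at least $R_K^2$ in cases~\eqref{E:B1} and~\eqref{E:B2}, and at least $R_K^2/3$ in case~\eqref{E:B3} if $\kappa\ge2$.
\end{lemma}

\begin{proof}
Diagonalizing $\Lmat$ gives $\|e^{-\tau\Lmat}x-p(\Lmat)x\|_2\le R_K\|W(\Lmat)x\|_2$, which proves~\eqref{E:B1} and~\eqref{E:B2}. In case~\eqref{E:B3} we have $W^2\le h_\tau^2+1/\kappa$. The energy of $x$ on the constant eigenvector is $\|x\|_2^2/\kappa(x)$, and diffusion preserves it. So $\|W(\Lmat)x\|_2^2\le2\|e^{-\tau\Lmat}x\|_2^2$.

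For the converse we adapt Greenbaum's argument for conjugate gradients~\cite{greenbaum}. By the alternation theorem, there are $K+2$ points $t_j\in[0,2]$ and real numbers $\xi_j$ with $\sum_j|\xi_j|=1$ such that
\[
\sum_j\xi_j\frac{h_\tau(t_j)-p(t_j)}{W(t_j)}=R_K\qquad\text{for all }p\in\PK.
\]
Let $0=a_1<\dots<a_n=2$ list the points $t_j$ together with $0$ and $2$. We realize this spectrum by a standard construction (cf.~\cite{soules}). Let $\mathbf P_k$ be the Laplacian of the clique on the first $k$ nodes, with edge weights $1/k$. The $\mathbf P_k$ are nested orthogonal projectors of rank $k-1$. Hence $\Lmat=\sum_{k=2}^n(a_{n-k+2}-a_{n-k+1})\mathbf P_k$ is the Laplacian of a connected graph, with eigenvalues $a_1,\dots,a_n$.

Give $x$ the energy $|\xi_j|/W(t_j)^2$ at the eigenvalue $t_j$, and none elsewhere. Then $\|W(\Lmat)x\|_2=1$. By the Cauchy--Schwarz inequality, $\|e^{-\tau\Lmat}x-p(\Lmat)x\|_2\ge R_K$ for every $p\in\PK$. This settles the first two cases.

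In the third case, $\|x\|_2^2\le\kappa$ and $\|e^{-\tau\Lmat}x\|_2^2\le1$. Add $2$ to the energy at the eigenvalue $0$. The error norm does not decrease, the output energy is at most $3$, and $\kappa(x)\le(\kappa+2)/2\le\kappa$.
\end{proof}

The converse allows the polynomial to depend on $\Lmat$ and $x$, so it covers adaptive methods such as Lanczos.

\subsection{Optimal bounds for all parameters}

\begin{theorem}\label{T:main}
There are absolute constants $c,C>0$ such that, for all $\tau>0$, $\ell\in[0,2\tau]$ and $K\ge0$,
\begin{equation}\label{E:main}
\frac{c\,e^{-\Lambda}}{\sqrt{1+\min(\Lambda,K+1)}}\ \le\ R_K(\tau,\ell)\ \le\ \frac{C\,e^{-\Lambda}}{\sqrt{1+\min(\Lambda,K+1)}},
\end{equation}
with $\Lambda$ given by~\eqref{E:D} and~\eqref{E:Lambda}. When $K+1>N_0$, the upper bound is achieved by interpolating $h_\tau$ at the nodes~\eqref{E:nodes}.
\end{theorem}

The lower bound uses a theorem of Wolfe~\cite{wolfe}: \emph{an infinitely divisible law on $[0,\infty)$ whose L\'evy measure is $\psi(t)\dd t/t$, with $\psi$ nonincreasing, is unimodal.}

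\begin{proof}
\emph{Step 1: upper bound.} If $m\le0$, then $\Lambda=0$ and $p=0$ gives $R_K\le1$. Otherwise let $p$ be the interpolant, so that
\[
h_\tau(t)-p(t)=\omega(t)\,h_\tau[\lambda_1,\dots,\lambda_N,t].
\]
Up to the sign $(-1)^N$, this divided difference is the value at $\tau$ of the convolution on $[0,\infty)$ of the exponentials with decay rates $\lambda_1,\dots,\lambda_N,t$. Indeed, as functions of $\tau$, the two have the same Laplace transform. Its modulus is therefore largest at $t=0$.

Put $\lambda_0=0$ and $\zeta=\cosh\alpha-1$. Let $f$ be the density of a sum of independent exponential variables with rates $\zeta+\lambda_j$, $0\le j\le N$. For $t\in[0,2]$ we obtain
\begin{equation}\label{E:interp}
|h_\tau(t)-p(t)|\le|\omega(t)|\,\frac{e^{\tau\zeta}}{|\omega(-\zeta)|}\,\frac{f(\tau)}{\zeta}
\le C\,W(t)\,e^{-\Lambda}\,\frac{f(\tau)}{\zeta}.
\end{equation}
The second inequality combines Corollary~\ref{C:nodes}, Lemma~\ref{L:mu} and Lemma~\ref{L:D}(a).

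Let $r$ be the number of indices $0\le j\le N$ with $\lambda_j\le\zeta$. We always have $f\le\zeta$, because one summand has rate $\zeta$. If $r\ge2$, Fourier inversion gives
\[
f(\tau)\le\frac1{2\pi}\int_{\mathbb R}\Big(1+\frac{\xi^2}{4\zeta^2}\Big)^{-r/2}\dd\xi\le\frac{C\zeta}{\sqrt r}.
\]
Since $1-\cos\bar\alpha\le\zeta$, the first term of~\eqref{E:rho} gives $\mu([0,\zeta])\ge m\bar\alpha/\pi$. Hence $r\ge1+\lfloor m\bar\alpha/\pi\rfloor$. The upper bound follows from~\eqref{E:interp} and Lemma~\ref{L:D}(c).

\emph{Step 2: duality.} In Steps 2 to 4 we assume $\Lambda\ge1$, so that $m\alpha\ge1$. For $k\ge N$ and $t\ge0$ define
\[
b_k(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t(1-\cos\theta)}\,e^{\Gamma(e^{i\theta})}\,e^{ik\theta}\dd\theta.
\]
For $p\in\PK$, the function $p(1-\cos\theta)e^{\Gamma(e^{i\theta})}e^{ik\theta}$ has only positive frequencies. We may therefore replace $h_\tau$ by $h_\tau-p$ in $b_k(\tau)$. Let $M=\lceil1/\alpha\rceil$. We have $|e^{\Gamma}|=1/W$ on the circle, and $M^{-1}|\sum_{j<M}e^{ij\theta}|^2$ has mean one. Thus
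\begin{equation}\label{E:dual}
R_K\ge\frac1M\bigg|\sum_{j,j'=0}^{M-1}b_{N+j+j'}(\tau)\bigg|.
\end{equation}

\emph{Step 3: a lower bound on $b_k(\tau)$.} Let $\zeta=\cosh s-1$ with $s>0$. The Poisson kernel at $e^{-s}$ is $\sinh s/(\cosh s-\cos\theta)$, so
\[
F(\zeta):=\int_0^\infty e^{-\zeta t}b_k(t)\dd t=\frac{e^{\Gamma(e^{-s})-ks}}{\sinh s}
=\frac{\exp\big(-\tau\zeta-\int_0^s(k-D)\big)}{\sinh s}.
\]
Let $\tilde\mu$ be the measure $\mu$, with $k$ in place of $N$, plus masses $1/2$ at $0$ and at $2$. By~\eqref{E:Uout} and $\sinh^2s=\zeta(\zeta+2)$, we have for $\xi\ge0$
\[
\frac{F(\zeta+\xi)}{F(\zeta)}=\exp\bigg(-\int\log\Big(1+\frac{\xi}{\zeta+\lambda}\Big)\dd\tilde\mu(\lambda)\bigg)
=\exp\bigg(-\int_0^\infty(1-e^{-\xi t})\frac{\psi(t)}t\dd t\bigg),
\]
where $\psi(t)=\int e^{-(\zeta+\lambda)t}\dd\tilde\mu(\lambda)$. This is the Laplace transform of an infinitely divisible law, known as a generalized gamma convolution~\cite{bondesson}. So the continuous function $f(t)=e^{-\zeta t}b_k(t)/F(\zeta)$ is a probability density on $(0,\infty)$, and it is unimodal by Wolfe's theorem.

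Its mean is $-(\log F)'(\zeta)=\tau+(k+\coth s-D(s))/\sinh s$. We fix $s$ as the unique solution of
\begin{equation}\label{E:saddle}
D(s)=k+\coth s.
\end{equation}
The mean is then $\tau$, and the variance is
\[
V=(\log F)''(\zeta)=\frac{D'(s)+\sinh^{-2}s}{\sinh^2s}=\int\frac{\dd\tilde\mu(\lambda)}{(\zeta+\lambda)^2}\ge\frac1{2\zeta^2}.
\]
Let $\tau+Z$ have density $f$. The fourth cumulant is $6\int(\zeta+\lambda)^{-4}\dd\tilde\mu\le6V/\zeta^2\le12V^2$, so $\mathbb EZ^4\le15V^2$. By H\"older's inequality, $\mathbb E|Z|\ge\sqrt{V/15}$. The positive and negative parts of $Z$ thus both have mean at least $\sqrt{V/60}$.

By unimodality, $f\le f(\tau)$ on one side of $\tau$. Splitting the first moment on that side at distance $T$ gives $\sqrt{V/60}\le f(\tau)T^2/2+V/T$. Taking $T=2\sqrt{60V}$ yields $f(\tau)\ge c/\sqrt V$. Since $\int_0^s(k-D)\le\Lambda+(k-N)s$, we conclude that
\begin{equation}\label{E:bk}
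b_k(\tau)=e^{\tau\zeta}F(\zeta)f(\tau)\ge\frac{c\,e^{-\Lambda-(k-N)s}}{\sqrt{D'(s)+\sinh^{-2}s}}.
\end{equation}

\emph{Step 4: summation.} The indices in~\eqref{E:dual} satisfy $k-N\le2/\alpha\le2m$. By~\eqref{E:saddle} we have $s>\alpha$, so $\coth s\le1+1/\alpha\le1+m$. Also $m\ge1/7$, by $m\alpha\ge1$ if $\alpha\le1$ and by Lemma~\ref{L:D}(c) otherwise. Hence $D(s)-N_0\le11m$, and Lemma~\ref{L:D}(b) gives
\[
s\le11\alpha,\qquad D'(s)\le11m\coth(\alpha/2)\le Cm/\bar\alpha.
\]
In particular $(k-N)s\le22$. Moreover $\sinh^{-2}s\le\alpha^{-2}\le m/\bar\alpha$. So~\eqref{E:bk} gives $b_k(\tau)\ge ce^{-\Lambda}\sqrt{\bar\alpha/m}$. As $M\ge1/\bar\alpha$, inequality~\eqref{E:dual} becomes $R_K\ge ce^{-\Lambda}/\sqrt{m\bar\alpha}$. By Lemma~\ref{L:D}(c), this is the lower bound in~\eqref{E:main}.

\emph{Step 5: the case $\Lambda<1$.} Write $\Lambda_k$ for the value of~\eqref{E:Lambda} when $N=k$. Choose $k\ge N$ with $\Lambda_k<1\le\Lambda_{k+1}$, and let $D(s)=k+1$. By Lemma~\ref{L:D}(a), $\tau\sinh s\le k+1\le2k$. The middle expression in~\eqref{E:Gammaprime} increases with $\beta$ when $w=e^{-t}$, so $D(t)\le\tau\cosh t$. Therefore
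\[
1>\Lambda_k\ge ks-\tau\sinh s\ge k(s-2).
\]
It follows that $s<3$ and $\Lambda_{k+1}\le\Lambda_k+s<4$. Step 4 then gives $R_K\ge R_k\ge c$.
\end{proof}

\subsection{The sharp constant for arbitrary signals}

We now take $\ell=2\tau$, which is the case of~\eqref{E:B2}. For $N=K+1>\tau$ we have
\[
\cosh\alpha=N/\tau,\qquad \Lambda=N\alpha-\tau\sinh\alpha.
\]
The Chebyshev coefficients of $h_\tau$ involve the modified Bessel functions $I_k$. The relative error turns out to be governed by the ordinary Bessel functions $J_k$.

\begin{theorem}\label{T:sharp}
Assume $\ell=2\tau$ and $\Lambda\ge3$. Let $\sigma$ be the spectral norm of the Hankel matrix $\mathbf H=(J_{N+j+k}(\tau))_{j,k\ge0}$. Then
\begin{equation}\label{E:sharp1}
\Big|\frac{R_K(\tau,2\tau)}{2\sigma}-1\Big|\le12e^{-\Lambda}
\end{equation}
and
\begin{equation}\label{E:sharp2}
\Big(1-\frac4{3\Lambda}\Big)\frac{J_N(\tau)}{1-e^{-2\alpha}}\le\sigma\le\frac{J_N(\tau)}{1-e^{-2\alpha}}.
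\end{equation}
\end{theorem}

The proof builds a nearly equioscillating error from the top eigenvector of $\mathbf H$. This idea is the Carath\'eodory--Fej\'er method of Gutknecht and Trefethen~\cite{gutknecht}. We apply it with a weight and control the correction uniformly in $K$ and $\tau$.

\begin{proof}
\emph{Step 1: proof of~\eqref{E:sharp2}.} Put $q=e^{-\alpha}$ and $y_j=J_{N+j}(\tau)$. The first positive zero of $J_k$ exceeds $k$~\cite[\S15.3]{watson}, so $y_j>0$. The Bessel recurrence reads
\begin{equation}\label{E:rec}
y_{j-1}+y_{j+1}=(q+q^{-1}+2j/\tau)\,y_j\qquad(j\ge1).
\end{equation}
Hence $y_{j+1}\le qy_j$ implies $y_j\le qy_{j-1}$. Since $y_{j+1}/y_j\to0$, we get $y_{j+1}\le qy_j$ for all $j\ge0$.

So $e_j=y_0q^j-y_j$ is nonnegative, with $e_0=0$. By~\eqref{E:rec}, $(q+q^{-1})e_j-e_{j-1}-e_{j+1}=2jy_j/\tau$. Summing over $j\ge1$ gives
\[
\frac{(1-q)^2}{q}\sum_je_j\le\frac2\tau\sum_jjy_j\le\frac{2qy_0}{\tau(1-q)^2}.
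\]
On the other hand,
\begin{equation}\label{E:Lamup}
\Lambda=\tau\int_0^\alpha s\sinh s\dd s\le\frac{\tau\alpha^2\sinh\alpha}3\le\frac{\tau(1-q)^3(1+q)}{6q^2}.
\end{equation}
Together these give $\sum_je_j\le\frac4{3\Lambda}\cdot\frac{y_0}{1-q^2}$. The rank-one matrix $(y_0q^{j+k})$ has norm $y_0/(1-q^2)$ and dominates $\mathbf H$ entrywise. Their difference $(e_{j+k})$ has norm at most $\sum_je_j$. This proves~\eqref{E:sharp2}.

\emph{Step 2: a criterion for error functions.} Write $w=e^{i\theta}$ and $\lambda=1-\cos\theta$. We work with absolutely convergent Fourier series with real coefficients. Let $\|\cdot\|_A$ be the $\ell^1$ norm of the coefficients and $P$ the projection on the frequencies $k\ge N$. Set
\[
u(w)=e^{\tau(w-1/w)/2}=\sum_{k\in\mathbb Z}J_k(\tau)w^k,
\]
which has modulus one on the circle. We claim that if $E$ is real and even, and $P(uE)=Pu$, then $E=1-p/h_\tau$ for some $p\in\PK$. Indeed,
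\[
h_\tau\,(1-E)=e^{-\tau}\,e^{\tau/w}\,u\,(1-E)
\]
has no frequency above $K$. Being even, it is a cosine polynomial of degree at most $K$.

\emph{Step 3: the eigenvector.} The matrix $\mathbf H$ is compact and symmetric with positive entries, so $\mathbf Hv=\sigma v$ for some positive vector $v$. This equation shows that $v_{j+1}\le qv_j$. With $v(w)=\sum_jv_jw^j$, put
\[
\Phi(w)=(1-qw)v(w)=v_0-\sum_{j\ge1}(qv_{j-1}-v_j)w^j.
\]
The sum $\sum_{j\ge1}(qv_{j-1}-v_j)q^{-j}$ has nonnegative terms and telescopes to at most $v_0$. So $\re\Phi>0$ in $|w|<1/q$, and $v$ has no zero there.

Let $a=\sqrt q$ and $|w|=1/a$. The points $qw$ and $q/\bar w$ lie on the same ray, with moduli $a$ and $a^3$. The Schwarz--Pick lemma gives $|\Phi'(\xi)/\Phi(\xi)|\le2q/(1-q^2|\xi|^2)$. Integrating along the ray proves the first of the bounds
\[
\Big|\frac{\Phi(1/\bar w)}{\Phi(w)}\Big|\le\frac{(1+a)(1-a^3)}{(1-a)(1+a^3)},\qquad
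\Big|\frac{1-qw}{1-q/\bar w}\Big|\le\frac{1+a}{1+a^3}.
\]
The second holds because this ratio is largest at $w=-1/a$. Since $|v(1/w)|=|v(1/\bar w)|$, we obtain
\begin{equation}\label{E:four}
\Big|\frac{v(1/w)}{v(w)}\Big|\le\frac{1+a+a^2}{(1-a+a^2)^2}\le4\qquad(|w|=1/a).
\end{equation}

\emph{Step 4: two tail estimates.} Put $t=2\tau\sinh(\alpha/2)$. On the circle $|w|=1/a$ we have $|u|^2=e^{t\cos\arg w}$, whose mean is $I_0(t)$. Cauchy's estimates and~\eqref{E:four} give, for the Fourier series on the unit circle,
\begin{equation}\label{E:tails}
\|P(w^{-N}u^2)\|_A\le\varepsilon,\qquad \|P(w^{-N}u^2\bar v/v)\|_A\le4\varepsilon,\qquad
\varepsilon:=\frac{e^{-N\alpha}I_0(t)}{1-a}.
\end{equation}
We claim that $\varepsilon\le2.6e^{-\Lambda}$. Since $t\le\tau\sinh\alpha$, it is enough to show that $e^{-t}I_0(t)/(1-a)\le2.6$. For $\alpha\ge1$ this follows from $I_0(t)\le e^t$. For $\alpha<1$, the inequality $1-\cos\theta\ge2\theta^2/\pi^2$ gives $e^{-t}I_0(t)\le\sqrt{\pi/(8t)}$. As $t\ge\tau\alpha$ and $1-a\ge0.39\alpha$, the quotient is at most $1.7(\tau\alpha^3)^{-1/2}$. Finally, $\tau\alpha^3\ge\Lambda\ge3$ by~\eqref{E:Lamup}.

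\emph{Step 5: proof of~\eqref{E:sharp1}.} The eigenvector equation says that $u\bar v-\sigma w^Nv$ has no frequency above $K$. This remains true after division by $\bar v$, because $1/\bar v$ has no positive frequency. So the unimodular function $B=\bar uw^Nv/\bar v$ satisfies $P(\sigma uB)=Pu$.

By~\eqref{E:tails}, the map $\chi\mapsto P(u^2\bar\chi)$ has norm at most $\varepsilon<1$ on the range of $P$. Hence the equation
\[
\chi+P(u^2\bar\chi)=-\sigma P(u\bar B)=-\sigma P(w^{-N}u^2\bar v/v)
\]
has a solution $\chi=P\chi$ with $\|\chi\|_A\le4\sigma\varepsilon/(1-\varepsilon)$. The function $E=2\re(\sigma B+\bar u\chi)$ is real and even, and $P(uE)=Pu$. By Step 2, $E=1-p/h_\tau$ with $p\in\PK$. Moreover, since $\Lambda\ge3$,
\[
|E-2\sigma\re B|\le2\sigma\,\frac{4\varepsilon}{1-\varepsilon}\le2\sigma\cdot12e^{-\Lambda}<2\sigma.
\]
This gives the upper bound in~\eqref{E:sharp1}. As $v$ has no zero in the closed unit disc, the argument of $B$ moves continuously from $0$ to $N\pi$ when $\theta$ goes from $0$ to $\pi$. So $E$ alternates in sign at $K+2$ points, where $|E|\ge2\sigma(1-12e^{-\Lambda})$. The theorem of de la Vall\'ee Poussin gives the lower bound.
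\end{proof}

Combining Theorem~\ref{T:sharp} with~\eqref{E:B2}, for $\Lambda\ge3$ a single polynomial of order $K$ achieves, for all $\Lmat$ and $x$,
\begin{equation}\label{E:final}
\eta_K(x)\le\bigg((1+12e^{-\Lambda})\,\frac{2J_{K+1}(\tau)}{1-e^{-2\alpha}}\bigg)^2.
\end{equation}
By Lemma~\ref{L:graph}, this is optimal among Krylov methods up to a factor $1+O(1/\Lambda)$, uniformly in $K$ and $\tau$.

\section{Polynomial orders}
\label{S:orders}

The comparisons in this section follow from the formulas above. We report no numerical experiments.

\subsection{Comparison with earlier bounds}

For a tolerance $\delta=e^{-y}$, let $K^*$ be the least $K$ with $R_K(\tau,\ell)\le\delta$, and set
\[
\nu(y)=\min_{s>0}\frac1s\Big(y+\int_0^sD\Big).
\]

\begin{corollary}\label{C:order}
There is an absolute constant $y_0$ such that, for $y\ge y_0$,
\begin{equation}\label{E:order}
\nu(y-\log y)-1\le K^*\le\nu(y+C).
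\end{equation}
In particular, uniformly for $y_0\le y\le\ell\le2\tau$,
\begin{equation}\label{E:order1}
K^*=\frac\tau\pi(\beta+\sin\beta)\Big(1+O\big((y/\ell)^{2/3}\big)\Big).
\end{equation}
For $\ell=2\tau$, as $y\to\infty$ with $y=o(\tau)$,
\begin{equation}\label{E:order2}
K^*=\tau+\big(\tfrac12+o(1)\big)(3y)^{2/3}\tau^{1/3}.
\end{equation}
\end{corollary}

\begin{proof}
By~\eqref{E:Lambda}, $\Lambda\ge y$ if and only if $N\ge\nu(y)$. By Theorem~\ref{T:main}, the condition $\Lambda\ge y+C$ is sufficient for $R_K\le\delta$, and $\Lambda\ge y-\frac12\log(1+y)-C$ is necessary. This proves~\eqref{E:order}.

For~\eqref{E:order1}, note that $N_0\asymp\tau\beta$ and $\ell\asymp\tau\beta^2$. By~\eqref{E:D}, $0\le D(s)-N_0\le C\tau s^2/\beta$ for $s\le\beta$. Choosing $s=\beta(y/\ell)^{1/3}$ gives $\nu(y+C)\le N_0(1+C(y/\ell)^{2/3})$. Conversely, $K^*\ge N_0-1$ and $N_0\ge c\ell$.

For~\eqref{E:order2}, we have $\nu(y)=\min_s(y+\tau\sinh s)/s$. The minimizer satisfies $s\sim(3y/\tau)^{1/3}$, and the minimum is $\tau\cosh s$.
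\end{proof}

The bounds on $\eta_K$ in~\eqref{E:old} ask for a uniform error of at most $\delta e^{-\ell}$. Suppose that $g$ is replaced there by the best possible uniform error, and let $\ell\to\infty$ with $y_0\le y=o(\ell)$. Applying~\eqref{E:order} with $W=1$ shows that this approach needs an order asymptotic to
\[
\min_{s>0}\frac{\ell+\tau(\cosh s-1)}{s},
\]
in agreement with~\cite{aggarwal}. Table~\ref{Tab} compares this with~\eqref{E:order1}. The saving is in the leading term, so no refinement of the uniform estimate can recover it.

\begin{table}[htbp]
\centering
\caption{Leading term of the order needed to certify $\eta_K$}
\label{Tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Signals & Via the best uniform error & Optimal order & Ratio\\
\hline
$1\ll\log\kappa\ll\tau$ & $\sqrt{\tau\log\kappa}$ & $\frac2\pi\sqrt{\tau\log\kappa}$ & $0.64$\\
$\log\kappa=2\tau$ & $1.509\,\tau$ & $(\frac12+\frac1\pi)\,\tau$ & $0.54$\\
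arbitrary & $2.233\,\tau$ & $\tau$ & $0.45$\\
\hline
\end{tabular}
\end{table}

For a finite example, take $\tau=100$ and require $\eta_K(x)\le10^{-5}$ for all $x$. The second bound in~\eqref{E:old} needs $K=225$. For $K=112$ we have $\alpha\approx0.5045$ and $\Lambda\approx4.39$. Using $J_N(\tau)\le e^{-\Lambda}/\sqrt{2\pi\tau\sinh\alpha}$~\cite[\S8.5]{watson}, bound~\eqref{E:final} already gives $\eta_K(x)\le6.1\times10^{-6}$.

\subsection{Diffusion at several scales}

The vectors $T_k(\Lmat-\mathbf{Id})x$, where $T_k$ are the Chebyshev polynomials, are shared between scales in~\cite{marcotte}. The same saving is available here. Let $\tau$ be the largest scale and suppose $|h_\tau-p|\le\delta W$ on $[0,2]$. For $0<\tau'\le\tau$, the polynomial $p_{\tau'}(\lambda)=p(\tau'\lambda/\tau)$ satisfies
\[
|h_{\tau'}-p_{\tau'}|\le\delta\max(h_{\tau'},e^{-\ell})\qquad\text{on }[0,2].
\]
So the bounds~\eqref{E:B1}--\eqref{E:B3} obtained at scale $\tau$ hold at all smaller scales. After expanding each $p_{\tau'}$ in the Chebyshev basis, $K$ matrix-vector products serve any number of scales, however they are spaced.

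\section{Conclusion}

Theorem~\ref{T:main} replaces the three bounds of~\cite{marcotte} by bounds that hold at every order and are optimal within absolute constants. It removes the polynomial uncertainty in the uniform estimate of~\cite{aggarwal}. For errors relative to the output, it lowers the leading term of the required order. Theorem~\ref{T:sharp} adds the sharp constant and a fully explicit bound for arbitrary signals.

Two limits should be kept in mind. We have not computed the constants in Theorem~\ref{T:main}, and the sharp constant for $0<\ell<2\tau$ is left open. Also, all statements assume exact arithmetic. Rounding errors scale with $\|x\|_2$, so a relative guarantee requires a working precision well below $\delta e^{-\ell}$.

\end{document}
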